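# Subgame Optimality and the Power of Randomization in Online Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what competitive ratio a randomized online algorithm can have if its worst case must remain optimal after every history of inputs and of its own decisions, as Hartline, Johnsen, and Shah propose. The adversary is non-adaptive throughout. We show that such *subgame optimal* algorithms need not exist. We therefore study the larger class of *time-consistent* algorithms, which cannot improve their worst case by changing only the current decision, and which exist for every finite horizon.

For ski rental with purchase cost $B$ and horizon $T\ge B$, every time-consistent algorithm has ratio $\min\{2,T/B\}-O(\log^2B/B)$, which is asymptotically the deterministic ratio. For metrical task systems, we score a subgame by expected cost minus $c$ times the offline optimum. Decisions may depend on the input so far, the current state, and any memory that a deviation may overwrite. The best target $c$ that a time-consistent algorithm can meet is at least $n$ on every $n$-point tree metric, including the uniform metric. Its supremum over $n$-point metrics is exactly $2n-1$. For $k$-server, its supremum over finite metrics is exactly $k$. These suprema are the deterministic ratios, while the randomized ratios are polylogarithmic. In contrast, paging with $k+1$ pages has a subgame optimal algorithm with ratio $H_k$.

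## 1 Introduction

We study randomized online algorithms that cannot commit to a plan. Competitive analysis evaluates an algorithm once, before the input begins. Hartline, Johnsen, and Shah (2024) propose *subgame optimality*, which evaluates it again after every history of inputs and past decisions, against the worst continuation. They intend it as a refinement of worst-case optimality, so that the algorithm keeps its ratio and also profits from the adversary's mistakes. Among deterministic algorithms with a finite horizon, backward induction delivers exactly this.

Randomization changes the picture. A randomized algorithm hedges: one outcome of its coins protects against one input, and another outcome against another. Once the first outcome is ruled out, the algorithm is exposed to the first input and wants to hedge again. We ask:

> *How much of the power of randomization is left to an algorithm that is free to reconsider at every step?*

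Only one way of reconsidering is needed for our results. We call an algorithm *time-consistent* if at no history can it improve its worst case by changing the distribution of the current decision and then resuming. Every subgame optimal algorithm is time-consistent. The adversary still fixes the input in advance and never sees a decision.

For ski rental, and for the hardest metrics in task systems and $k$-server, the answer is that essentially none of the power is left.

### 1.1 Results and Technical Contributions

**Ski Rental.** We first use the model and the ratio objective of Hartline et al. For $T\ge B$, every time-consistent algorithm has ratio $\min\{2,T/B\}-O(\log^2B/B)$. With commitment, the limiting ratio is at most $e/(e-1)$. It follows that if $T/B$ tends to a constant greater than one, then for large $B$ no algorithm has an optimal worst case in every subgame. See Section 3.

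**Task Systems and $k$-Server.** For these problems, being $c$-competitive means that expected cost minus $c\cdot\mathrm{OPT}$ is bounded above, so we use this difference as the objective in each subgame. We consider algorithms that decide from the input so far and the current state, and more generally algorithms whose memory a deviation may overwrite. The *time-consistent ratio* is the infimum of the targets $c$ that can be met by an algorithm that is time-consistent for $c$. We prove the following in Section 4.

- For metrical task systems on every $n$-point tree metric, the ratio lies between $n$ and $2n-1$. A lower bound of $n/2$ survives if each decision may be suboptimal by a $1/\mathrm{poly}(n)$ fraction of the smallest distance.
- The supremum of the ratio over $n$-point metrics is exactly $2n-1$.
- For $k$-server, the supremum over finite metrics is exactly $k$. It is approached on $k+1$ points of a line or of a weighted star.

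The main tool is a *reset lemma*. It turns time consistency into a potential function with which the analysis may declare the algorithm to be at a known point, provided it refunds the expected distance to that point. The lower bounds come from keeping the refunds smaller than the costs.

**Comparisons Across Models.** Time consistency does not simply amount to determinism or to an adaptive adversary. For paging with $k+1$ pages and unbounded inputs, the marking algorithm is subgame optimal for the target $H_k$, although adaptive adversaries force ratio $k$. See Section 5.

### 1.2 Related Work

The closest work is that of Hartline et al. (2024), who introduce subgame optimality and propose a subgame optimal ski-rental algorithm. We follow the description in their introduction, where the ratio is optimized after any history of decisions and inputs. Their formal definition does not say how a decision node is evaluated against a non-adaptive adversary. One could instead evaluate it against the adversary's equilibrium mixture, conditioned on the input so far. Our results do not concern that reading. Grimmer, Shu, and Wang (2024) give a subgame perfect method for convex optimization. Their method is deterministic, so the conflict studied here does not arise.

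Time consistency is the consistent planning of Strotz (1955). Machina (1989) discusses why a preference for randomizing is dynamically inconsistent. Consistent planning under ambiguity or regret is studied by Hayashi (2009), Siniscalchi (2011), Halpern and Leung (2015), and Auster, Che, and Mierendorff (2024). Lim and Park (2026) study the dynamic consistency of statistical decision rules. Schlag and Zapechelnyuk (2021) find search rules that are competitive after every history, and in their discounted i.i.d. model randomization remains essential. Burch, Johanson, and Bowling (2014) explain why naively re-solving subgames is unsafe under imperfect information. Our treatment of memory is in the spirit of Kocherlakota (1996). We know of no earlier bounds on time-consistent ratios for task systems or $k$-server.

The deterministic ratio of task systems is $2n-1$ (Borodin, Linial, and Saks, 1992). The randomized ratio is $\Theta(\log^2n)$ on the worst metric (Bubeck, Cohen, Lee, and Lee, 2019; Bubeck, Coester, and Rabani, 2023). For $k$-server, the deterministic ratio is $k$. This was shown for $k+1$ points by Manasse, McGeoch, and Sleator (1990) and in general by Coester, Koutsoupias, and Zbysiński (2026). The randomized ratio is $O(\log k)$ on weighted stars (Bansal, Buchbinder, and Naor, 2012) and $O(\log^2k)$ in general (OpenAI, 2026). Ben-David et al. (1994) show that randomization is useless against an adaptive offline adversary, whereas our adversary is oblivious.

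Our proofs borrow two classical devices. The first is to attack the algorithm's current state and average over several offline solutions (Borodin et al., 1992; Manasse et al., 1990). The second is recursion over widely separated subspaces (Karloff, Rabani, and Ravid, 1994; Blum, Karloff, Rabani, and Saks, 2000). The reset lemma is what makes the first device usable against a randomized algorithm.

Section 2 gives the definitions. Sections 3 and 4 treat ski rental and task systems, and Section 5 compares the models. The main lower bounds are derived from lemmas in the text, and the remaining proofs are in the appendix.

## 2 Time-Consistent Algorithm Design

A *task system* consists of a metric space $(M,d)$ with $n\ge2$ points, a start $s_0\in M$, and a set $\mathcal X$ of tasks $f:M\to[0,\infty]$, each finite somewhere. An algorithm at $s$ that receives $f$ moves to some $s'$ and pays $d(s,s')+f(s')$. We use $0\cdot\infty=0$, and write $\lambda\mathbf 1_x$ for the task that costs $\lambda$ at $x$ and nothing elsewhere.

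Given a horizon $T\in\mathbb N\cup\{\infty\}$, an *input* is a finite sequence of at most $T$ tasks. The optimal offline cost of input $h$ is $\mathrm{OPT}(h)$.

The $k$-server problem on a finite metric is a task system whose states are the $k$-point subsets. On $k+1$ points, a state can be identified with the uncovered point. The state metric is then the original metric, and a request to $x$ is the task $\infty\mathbf 1_x$.

An algorithm has a finite set $Z_h$ of *configurations* for each input $h$. Each configuration has a location in $M$, and each point is the location of at least one configuration in $Z_h$. Functions on $M$ are applied to a configuration through its location. The algorithm starts in a configuration located at $s_0$. On receiving $f$ in configuration $z\in Z_h$, it draws its next configuration from a distribution $P_{h,f}(z)\in\Delta(Z_{hf})$.

The algorithm is *Markov* if $Z_h=M$ for all $h$. A Markov algorithm may still use the whole input so far. Every randomized online algorithm can be described by configurations that record its past moves.

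Let $A_h(p,\sigma)$ be the expected cost of serving $\sigma$ after $h$, from a configuration drawn from $p\in\Delta(Z_h)$. For a target $c\ge1$, define the worst-case *loss*
$$U_h(p)=\sup_\sigma\,\{A_h(p,\sigma)-c\cdot\mathrm{OPT}(h\sigma)\},$$
where $\sigma$ may be empty and $h\sigma$ must be an input. Costs already paid would only add a constant. The loss of answering $f$ from location $s$ with the distribution $p\in\Delta(Z_{hf})$, and then following the algorithm, is
$$J_{h,f}(s,p)=\mathbf E_{z\sim p}[d(s,z)+f(z)]+U_{hf}(p).$$

**Definition 1 (Subgame Optimal Algorithm).** An algorithm is *subgame optimal for $c$* if, for all $h$, $f$ and $z\in Z_h$, no randomized online algorithm that takes over at the location of $z$ when $f$ arrives has worst-case loss below $J_{h,f}(z,P_{h,f}(z))$.

**Definition 2 (Time-Consistent Algorithm).** An algorithm is *time-consistent for $c$ with tolerance $\theta\ge0$* if, for all $h$, $f$ and $z\in Z_h$,
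$$J_{h,f}(z,P_{h,f}(z))\le\inf_{p\in\Delta(Z_{hf})}J_{h,f}(z,p)+\theta .$$
The tolerance is zero unless stated otherwise.

For a Markov algorithm, a deviation in Definition 2 changes one move. For an algorithm with memory, it also chooses what is written to memory at that step. Definition 1 allows all these deviations, so subgame optimality implies time consistency.

**Lemma 2.1.** *Let $T$ be finite. For every $c$, some Markov algorithm is time-consistent for $c$. If a deterministic algorithm has cost at most $c\cdot\mathrm{OPT}+\alpha$ on every input, then so does, in expectation, every algorithm that is time-consistent for $c$.*

**Definition 3 (Time-Consistent Ratio).** A target $c$ is *attainable* if there is a constant $\alpha$ with the following property. For arbitrarily large finite $T$, or for $T=\infty$, some algorithm that is time-consistent for $c$ has expected cost at most $c\cdot\mathrm{OPT}+\alpha$ on every input. The *time-consistent ratio* $\beta_{\mathrm{TC}}$ is the infimum of the attainable targets.

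By Lemma 2.1, $\beta_{\mathrm{TC}}$ is at most the deterministic competitive ratio.

## 3 Finite-Horizon Ski-Rental Problem

In this section we use the model of Hartline et al., including their ratio objective. An input is a weather sequence $\mathbf X\in\{0,1\}^T$. After seeing each day's weather, the algorithm either *stops*, for a final payment $B>1$, or *continues*, paying $1$ on a good day and $0$ on a bad day. The offline cost is $\mathrm{OPT}(\mathbf X)=\min\{\sum_iX_i,B\}$. We read $0/0$ as $1$, and $x/0$ as $\infty$ for $x>0$.

An algorithm assigns to each nonempty prefix $h$ a probability $q(h)$ of stopping on the last day of $h$, given that it has not stopped earlier. Under the same conditioning, let $C_h(\mathbf X)$ be its expected total cost, and let
$$v(h)=\max_{\mathbf X\text{ extending }h}\frac{C_h(\mathbf X)}{\mathrm{OPT}(\mathbf X)} .$$
The competitive ratio is $\max\{v(0),v(1)\}$. The algorithm is *subgame optimal* if each $v(h)$ is minimal among all algorithms. It is *time-consistent* if each $q(h)$ minimizes $v(h)$ with the other probabilities held fixed.

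The conflict is already visible for $B=3$ and $T=6$. On good days, the algorithm of Hartline et al. stops on day 2 with conditional probability $2/5$, and on day 3 for certain. Hence
$$v(11)\ge\frac{\frac25\cdot4+\frac35\cdot5}{3}=\frac{23}{15}.$$
In this subgame, it is better to stop with probability $1/2$ and otherwise on the next good day. That gives ratio $3/2$ on every continuation.

Time-consistent algorithms exist, and they are never worse than deterministic ones.

**Lemma 3.1.** *A time-consistent algorithm exists. For every such algorithm and prefix $h$, the value $v(h)$ is at most the competitive ratio of any deterministic algorithm that does not stop before the last day of $h$.*

Fix a time-consistent algorithm and $T\ge B\ge3$. Write $q_t=q(1^t)$ and $v_t=v(1^t)$. The first observation is that randomizing today gains little, because the same coin could be tossed tomorrow.

**Lemma 3.2.** *For $1\le t\le B-1$, we have $v_{t+1}\le v_t+q_t/(t+1)$.*

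The second is that these gains cannot accumulate. If the stopping probabilities in a short period were large, an input whose good days end there would be too costly.

**Lemma 3.3.** *We have $\sum_{1\le t\le B-1}q_t/(t+1)=O(\log^2B/B)$.*

**Theorem 3.4.** *Let $T\ge B\ge3$. The competitive ratio of every time-consistent ski-rental algorithm is at most $\min\{2,T/B\}$ and at least $\min\{2,T/B\}-O(\log^2B/B)$, with an absolute implied constant.*

*Proof.* Stopping on the $\lceil B\rceil$-th good day has ratio below $2$, and never stopping has ratio $T/B$. Lemma 3.1 gives the upper bound.

Let $m=\lfloor B\rfloor$. On input $1^T$, an algorithm that has not stopped before day $m$ pays at least $\min\{m-1+B,T\}$. Thus $v_m\ge\min\{2,T/B\}-2/B$. Lemmas 3.2 and 3.3 give $v_1\ge v_m-O(\log^2B/B)$. ∎

**Corollary 3.5.** *If $B\to\infty$ and $T/B\to\tau>1$, then for all large $B$ no ski-rental algorithm is subgame optimal in the above sense.*

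*Proof.* Such an algorithm would be both time-consistent and worst-case optimal. Put $x=\min\{\tau,2\}-1>0$. By Theorem 3.4, its ratio would tend to $1+x$. By the formulas of Hartline et al. (Section 3.2.1), the optimal worst-case ratio tends to $1/(1-xe^{-x})$. This is smaller than $1+x$ because $(1+x)e^{-x}<1$. ∎

## 4 Lower Bounds for Task Systems

Lemma 3.2 lets a later decision imitate an earlier one. The same idea works in any task system. An algorithm at a known point can jump into any distribution of configurations, so the advantage of being hidden is at most the price of the jump.

**Lemma 4.1 (Reset Lemma).** *Suppose an algorithm is time-consistent for $c$ with tolerance $\theta$, and has expected cost at most $c\cdot\mathrm{OPT}+\alpha$ on every input. Then there are real numbers $\Phi_h(s)$ with*
$$-\alpha-\operatorname{diam}M\le\Phi_h(s)\le c\cdot\mathrm{OPT}(h)\tag{1}$$
*such that, for every input $h\sigma$, every $p\in\Delta(Z_h)$ and every $y\in M$,*
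$$\Phi_{h\sigma}(y)\ge\mathbf E\big[\Phi_h(S)+\mathrm{cost}-d(S',y)\big]-\theta.\tag{2}$$
*Here $S$, $S'$ and $\mathrm{cost}$ are the first location, last location and cost of a run on $\sigma$ started from $p$.*

When $\theta=0$, taking $\sigma$ empty shows that $\Phi_h$ is $1$-Lipschitz. Taking $p$ located at $y$ shows that $\Phi_h(y)$ never decreases as $h$ is extended.

We will often apply (2) to the law of the configuration conditioned on an event of the run so far. The inputs we build depend on these laws and never on a realized move.

### 4.1 Tree Metrics

A *tree metric* is the path metric on a subset of the nodes of an edge-weighted tree. Examples include uniform metrics, weighted stars, subsets of the line, and ultrametrics. Let $d_{\min}$ be the smallest distance between distinct points of $M$.

**Theorem 4.2.** *Let $M$ be an $n$-point tree metric, and let $\mathcal X$ contain $\lambda\mathbf 1_x$ for all $x\in M$ and all finite $\lambda>0$. Then $\beta_{\mathrm{TC}}\ge n$. If Definition 3 is relaxed to allow tolerance $\theta=d_{\min}/(4n^2\lceil4\ln(4n)\rceil)$, then every attainable target is still at least $n/2$.*

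The proof repeatedly attacks one point with small tasks. If the algorithm stays, it pays for them. If it leaves, we need a point whose refund is smaller than the cost of leaving. On a tree such a point exists, after a bounded correction. Define
$$\varphi(y)=\frac1n\sum_{x\in M}d(y,x),\qquad \Psi_h=\Phi_h+\varphi,\qquad \eta=\frac{d_{\min}}{n^2}.$$

**Lemma 4.3.** *Let $S'$ be a random point of an $n$-point tree metric $M$, and suppose $\Pr[S'=s]\le1/(2n)$. Then some $y\in M$ satisfies*
$$\mathbf E[d(s,S')-d(y,S')]\ge\varphi(s)-\varphi(y)+\eta.$$

As a result, nearly all the cost placed at the attacked point is added to the potential, whether or not the algorithm pays it.

**Lemma 4.4.** *In the setting of Lemma 4.1 and Theorem 4.2, let $\sigma$ consist of $N$ copies of $(\eta/N)\mathbf 1_s$, and let $|h|+N\le T$. Then some $y\in M$ satisfies*
$$\Psi_{h\sigma}(y)\ge\Psi_h(s)+g,\qquad\text{where }g=\eta\Big(1-\frac{\ln(4n)}N\Big)-N\theta .$$

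*Proof of Theorem 4.2.* Let $c$ be attainable with constant $\alpha$. Fix $N$ and $R$, and take a horizon $T\ge RN$. Apply Lemma 4.4 $R$ times, first at $s_0$ and then each time at the point $y$ just obtained.

Some point is attacked at most $R/n$ times. Staying there shows that the resulting input has $\mathrm{OPT}\le\operatorname{diam}M+R\eta/n$. By (1),
$$Rg\le c\,(\operatorname{diam}M+R\eta/n)+\alpha+2\operatorname{diam}M .$$
Letting $R\to\infty$ gives $c\ge ng/\eta$. For $\theta=0$, let $N\to\infty$. For the stated tolerance, $N=\lceil4\ln(4n)\rceil$ gives $g\ge\eta/2$. ∎

**Corollary 4.5.** *In the setting of Theorem 4.2, suppose some randomized algorithm is $c$-competitive with $c<n$. Then, for all large $T$, no algorithm is subgame optimal for $c$.*

*Proof.* A subgame optimal algorithm would be time-consistent. By its optimality when the first task arrives, it would also be $c$-competitive with the same additive constant. ∎

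### 4.2 Widely Separated Metrics

We now recover the deterministic ratios in full.

**Theorem 4.6.** *Let $n\ge2$ and $\epsilon>0$. Each of the following holds for some $n$-point subset of the line, and for the $n$ leaves of some weighted star.*

1. *If $\mathcal X$ contains $\mathbf 1_x$ for all $x\in M$, then $\beta_{\mathrm{TC}}\ge2n-1-\epsilon$.*
2. *If $\mathcal X$ contains $\infty\mathbf 1_x$ for all $x\in M$, then $\beta_{\mathrm{TC}}\ge n-1-\epsilon$.*

Every $n$-point task system has a deterministic $(2n-1)$-competitive algorithm (Borodin et al., 1992). The $k$-server problem has a deterministic $k$-competitive algorithm on every metric (Coester et al., 2026). Lemma 2.1 therefore gives matching upper bounds.

**Corollary 4.7.** *The supremum of $\beta_{\mathrm{TC}}$ over $n$-point task systems is $2n-1$. Its supremum over $k$-server problems on finite metrics is $k$.*

The construction is recursive. Fix $\lambda\in\{1,\infty\}$ and call $\lambda\mathbf 1_x$ the *elementary task at $x$*. For $Y\subseteq M$, put $\Phi_h(Y)=\min_{y\in Y}\Phi_h(y)$. We look for spaces on which the adversary can either raise the potential cheaply or drive the algorithm out.

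**Definition 4 (Hard Space).** Let $r\ge0$ and $0<\rho<1$. A finite metric space $Y$ is *$(r,\rho)$-hard* if there are $G>0$ and $N\in\mathbb N$ with the following property. Take any task system that contains $Y$ as a subspace and has the elementary tasks at its points, and any algorithm as in Lemma 4.1 with $\theta=0$. Take any $h$ with $|h|+N\le T$ and any $p\in\Delta(Z_h)$ located in $Y$. Then there is a sequence $\sigma$ of at most $N$ elementary tasks at points of $Y$ such that:

- **(Offline Cost)** If $r>0$, then from every start in $Y$, the sequence $\sigma$ can be served inside $Y$ at cost at most $G/r$.
- **(Gain or Exit)** Either $\Phi_{h\sigma}(Y)\ge\Phi_h(Y)+G$, or the run from $p$ leaves $Y$ at some time during $\sigma$ with probability at least $\rho$.

We call $Y$ *$r$-hard* if it is $(r,\rho)$-hard for some $\rho$.

**Lemma 4.8.** *If $\lambda=1$, a single point is $(1-\delta)$-hard for every $\delta\in(0,1)$. If $\lambda=\infty$, it is $0$-hard.*

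Repetition makes an exit almost certain.

**Lemma 4.9.** *An $r$-hard space is $((1-\delta)r,\,1-\delta)$-hard for every $\delta\in(0,1)$.*

Now place two hard spaces far apart. An algorithm that is driven from one to the other almost surely receives almost no refund. We can then charge it as if it were deterministic.

**Lemma 4.10.** *Let $0<\delta<1/8$, and let $Y_i$ be $(r_i,1-\delta)$-hard for $i=1,2$. There is a $D_0$ such that every metric space $Y=Y_1\sqcup Y_2$ that extends the two metrics and has $d(Y_1,Y_2)\ge D_0$ is $(r_1+r_2+1-8\delta)$-hard.*

*Proof of Theorem 4.6.* Fix a small $\delta$, and let $r_1$ be the hardness of a single point given by Lemma 4.8. Add points one at a time, each far enough from the earlier ones. This is possible on a line and on a weighted star. By Lemmas 4.9 and 4.10, the first $j$ points form an $r_j$-hard space, where
$$r_{j+1}=(1-\delta)(r_j+r_1)+1-8\delta .$$
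As $\delta\to0$, the value $r_n$ tends to $2n-1$ if $\lambda=1$, and to $n-1$ if $\lambda=\infty$.

Let $M$ be the resulting $n$-point space, with parameters $G$ and $N$. Let $c$ be attainable with constant $\alpha$, and take $T\ge RN$. No run can leave $M$, so each application of Definition 4 gains $G$. After $R$ applications, (1) gives
$$RG-\alpha-\operatorname{diam}M\le c\cdot\mathrm{OPT}\le cRG/r_n .$$
Letting $R\to\infty$ gives $c\ge r_n$. ∎

## 5 Comparison of Models

The lower bounds above use decisions about *when* to move. In paging with $k+1$ pages, a request forces a move, and the algorithm only has to decide *where* to go. There, randomization keeps all its value. Let $H_k=\sum_{i=1}^k1/i$.

**Theorem 5.1.** *Let $M$ be the uniform metric on $k+1$ points, $\mathcal X=\{\infty\mathbf 1_x:x\in M\}$, and $T=\infty$. There is a Markov algorithm that is subgame optimal for $c=H_k$ and has expected cost at most $H_k\cdot\mathrm{OPT}$.*

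The algorithm is the marking algorithm of Fiat et al. (1991), who proved that its ratio is $H_k$ and that this is optimal. We add that it is optimal in every subgame. By Theorem 4.2, allowing small tasks on the same metric raises the time-consistent ratio from $H_k$ to at least $k+1$.

| Problem | Randomized | Time-consistent | Deterministic |
|---|---|---|---|
| Ski rental, $T\ge2B$, $B\to\infty$ | $e/(e-1)$ | $2$ | $2$ |
| Task systems, uniform metric | $\Theta(\log n)$ | in $[n,2n-1]$ | $2n-1$ |
| Task systems, supremum over metrics | $\Theta(\log^2n)$ | $2n-1$ | $2n-1$ |
| $k$-server, supremum over weighted stars | $\Theta(\log k)$ | $k$ | $k$ |
| $k$-server, supremum over finite metrics | $\Theta(\log^2k)$ | $k$ | $k$ |
| Paging with $k+1$ pages | $H_k$ | $H_k$ | $k$ |

The first row uses the ratio objective of Section 3. The other rows use Definition 3.

## 6 Conclusion

The known randomized guarantees for ski rental, task systems and $k$-server depend on commitment as well as secrecy. An algorithm that re-optimizes its worst case at every step can lose the whole benefit of randomization, even though the adversary never observes it.

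Our results leave several questions open. For task systems, they use the additive objective with the same target $c$ that the algorithm must meet. They do not cover the ratio objective with sunk costs, or equilibria that rely on memory that a deviation cannot overwrite. The metrics in Theorem 4.6 have very large aspect ratios, and the exact ratio on the uniform metric is unknown. We also do not know whether a linear lower bound holds on every metric, or whether Theorem 5.1 extends to more pages.

## References

- Auster, S., Che, Y.-K., and Mierendorff, K. (2024). Prolonged learning and hasty stopping: the Wald problem with ambiguity. *American Economic Review* 114.
- Bansal, N., Buchbinder, N., and Naor, J. (2012). A primal-dual randomized algorithm for weighted paging. *Journal of the ACM* 59.
- Ben-David, S., Borodin, A., Karp, R., Tardos, G., and Wigderson, A. (1994). On the power of randomization in on-line algorithms. *Algorithmica* 11.
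- Blum, A., Karloff, H., Rabani, Y., and Saks, M. (2000). A decomposition theorem for task systems and bounds for randomized server problems. *SIAM Journal on Computing* 30.
- Borodin, A., Linial, N., and Saks, M. (1992). An optimal on-line algorithm for metrical task system. *Journal of the ACM* 39.
- Bubeck, S., Coester, C., and Rabani, Y. (2023). The randomized $k$-server conjecture is false! *STOC*.
- Bubeck, S., Cohen, M., Lee, J., and Lee, Y. T. (2019). Metrical task systems on trees via mirror descent and unfair gluing. *SODA*.
- Burch, N., Johanson, M., and Bowling, M. (2014). Solving imperfect information games using decomposition. *AAAI*.
- Coester, C., Koutsoupias, E., and Zbysiński, M. (2026). The $k$-server conjecture is true. arXiv:2609.15979.
- Fiat, A., Karp, R., Luby, M., McGeoch, L., Sleator, D., and Young, N. (1991). Competitive paging algorithms. *Journal of Algorithms* 12.
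- Grimmer, B., Shu, K., and Wang, A. L. (2024). Beyond minimax optimality: a subgame perfect gradient method. arXiv:2412.06731.
- Halpern, J. and Leung, S. (2015). Minimizing regret in dynamic decision problems. arXiv:1502.00152.
- Hartline, J., Johnsen, A., and Shah, A. (2024). Subgame optimal and prior-independent online algorithms. arXiv:2403.10451.
- Hayashi, T. (2009). Stopping with anticipated regret. *Journal of Mathematical Economics* 45.
- Karloff, H., Rabani, Y., and Ravid, Y. (1994). Lower bounds for randomized $k$-server and motion-planning algorithms. *SIAM Journal on Computing* 23.
- Kocherlakota, N. (1996). Reconsideration-proofness: a refinement for infinite horizon time inconsistency. *Games and Economic Behavior* 15.
- Lim, C. and Park, Y. (2026). Dynamically consistent statistical decisions. arXiv:2607.10519.
- Machina, M. (1989). Dynamic consistency and non-expected utility models of choice under uncertainty. *Journal of Economic Literature* 27.
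- Manasse, M., McGeoch, L., and Sleator, D. (1990). Competitive algorithms for server problems. *Journal of Algorithms* 11.
- OpenAI (2026). Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint, github.com/openai/math.
- Schlag, K. and Zapechelnyuk, A. (2021). Robust sequential search. *Theoretical Economics* 16.
- Siniscalchi, M. (2011). Dynamic choice under ambiguity. *Theoretical Economics* 6.
- Strotz, R. (1955). Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies* 23.

## A Proofs for Section 2

Identify a configuration with the point mass on it. Separating the empty continuation from the others gives
$$U_h(z)=\max\Big\{-c\cdot\mathrm{OPT}(h),\ \sup_fJ_{h,f}(z,P_{h,f}(z))\Big\},\tag{3}$$
where the second term is omitted if $|h|=T$.

*Proof of Lemma 2.1.* Take $Z_h=M$ and define the transitions by backward induction on $|h|$. The function $J_{h,f}(s,\cdot)$ depends only on later transitions. It is a supremum of lower semicontinuous functions on a simplex, so it attains its minimum. Let $P_{h,f}(s)$ be a minimizer.

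For the second claim, let the deterministic algorithm end input $h$ at $s_h$ with cost $\mathrm{DET}(h)$. We show by backward induction that $U_h(z)\le\alpha-\mathrm{DET}(h)$ for every $z\in Z_h$ located at $s_h$.

The first term of (3) satisfies this bound by assumption. For the second, take $z'\in Z_{hf}$ located at $s_{hf}$. Time consistency and the induction hypothesis give
$$J_{h,f}(z,P_{h,f}(z))\le J_{h,f}(z,z')=\mathrm{DET}(hf)-\mathrm{DET}(h)+U_{hf}(z')\le\alpha-\mathrm{DET}(h).$$
The case of empty $h$ is the claim. ∎

## B Proofs for Section 3

*Proof of Lemma 3.1.* The value $v(h)$ depends only on $q(h)$ and later probabilities, and it is lower semicontinuous in $q(h)$. Backward induction gives existence.

The bound also follows by backward induction. Consider setting $q(h)$ to the deterministic algorithm's decision. If that decision is to stop, or if $|h|=T$, then the two algorithms have equal costs on all extensions of $h$. Otherwise the resulting value is $\max\{v(h0),v(h1)\}$, and the induction hypothesis applies. By time consistency, the actual $v(h)$ is no larger. ∎

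Below we write $C_t=C_{1^t}$.

*Proof of Lemma 3.2.* For $\mathbf X$ extending $1^{t+1}$,
$$C_t(\mathbf X)=q_t(t-1+B)+(1-q_t)C_{t+1}(\mathbf X).$$
At the prefix $1^{t+1}$, consider stopping with probability $q_t+(1-q_t)q_{t+1}$. This deviation has expected cost
$$q_t(t+B)+(1-q_t)C_{t+1}(\mathbf X)=C_t(\mathbf X)+q_t .$$
Since $\mathrm{OPT}(\mathbf X)\ge t+1$, its worst-case ratio is at most $v_t+q_t/(t+1)$. By time consistency, so is $v_{t+1}$. ∎

*Proof of Lemma 3.3.* Put $b=B-1$. For integers $1\le t\le t'\le b$, let $Q=1-\prod_{i=t}^{t'}(1-q_i)$. The input $\mathbf X=1^{t'}0^{T-t'}$ has $C_t(\mathbf X)\ge t+bQ$ and $\mathrm{OPT}(\mathbf X)=t'$.

Applying Lemma 3.1 to the rule that stops on the $\lceil B\rceil$-th good day gives $v_t\le2$. Hence $Q\le(2t'-t)/b$. Since $\sum_{i=t}^{t'}q_i\le-\ln(1-Q)$, whenever $0\le x<y\le1$ and $2y-x<1$ we obtain
$$\sum_{xb<i\le yb}q_i\le-\ln(1-2y+x).\tag{4}$$

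Cover the days up to $b/2$ by $O(\log B)$ intervals $(2^{-j-1}b,\,2^{-j}b]$ with $j\ge1$. On such an interval, (4) gives $\sum q_i\le3\cdot2^{-j}$, because $-\ln(1-u)\le2u$ for $0\le u\le3/4$. Each interval therefore contributes at most $6/b$ to the sum in the lemma.

For the later days, use the intervals $((1-\gamma)b,\,(1-2\gamma/3)b]$, where $\gamma=\frac12(2/3)^j$, $j\ge0$ and $\gamma\ge1/b$. There are $O(\log B)$ of them. On each, (4) gives $\sum q_i\le\ln(3/\gamma)\le\ln(3b)$, so each contributes at most $2\ln(3b)/b$.

At most one day is left uncovered, and it contributes at most $2/b$. ∎

## C Proofs for Section 4

*Proof of Lemma 4.1.* Define $\Phi_h=-W_h$, where
$$W_h(s)=\max\Big\{-c\cdot\mathrm{OPT}(h),\ \sup_f\,\inf_{p\in\Delta(Z_{hf})}J_{h,f}(s,p)\Big\}.$$
Again the second term is omitted if $|h|=T$. The upper bound in (1) is immediate.

Let $p^\sigma$ be the law of the configuration after a run on $\sigma$ from $p$. Restricting the supremum in $U_h(p)$ to continuations that begin with $\sigma$ gives
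$$U_h(p)\ge A_h(p,\sigma)+U_{h\sigma}(p^\sigma).\tag{5}$$

From location $y$, a task $f$ can be answered with the distribution $p^f$. By the triangle inequality and (5),
$$J_{h,f}(y,p^f)\le\mathbf E_{z\sim p}\,d(y,z)+A_h(p,f)+U_{hf}(p^f)\le\mathbf E_{z\sim p}\,d(y,z)+U_h(p).$$
Also $-c\cdot\mathrm{OPT}(h)\le U_h(p)$. Therefore
$$W_h(y)\le U_h(p)+\mathbf E_{z\sim p}\,d(y,z).\tag{6}$$

Let $p$ be the actual law of the configuration after $h$. Applying (5) from the initial configuration gives $U_h(p)\le\alpha$. Then (6) gives the lower bound in (1). In particular, $W_h$ is finite.

By (3) and time consistency, $U_h(z)\le W_h(z)+\theta$. A supremum of expectations is at most the expectation of the suprema, so for every $p$,
$$\mathbf E\,W_h(S)+\theta\ \ge\ U_h(p)\ \ge\ A_h(p,\sigma)+U_{h\sigma}(p^\sigma)\ \ge\ A_h(p,\sigma)+W_{h\sigma}(y)-\mathbf E\,d(y,S').$$
The last two steps use (5) and (6). Rearranging gives (2). ∎

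*Proof of Lemma 4.3.* Give each $x\in M$ the charge $\Pr[S'=x]-1/n$. The charges sum to zero. For a node $u$ of the tree, let $F(u)=\sum_{x\in M}\mathrm{charge}(x)\,d(u,x)$. We need $y\in M$ with $F(s)-F(y)\ge\eta$.

Root the tree at $s$ and delete the subtrees that contain no point of $M$. The points other than $s$ have total charge at least $1/(2n)$. So the subtree of some child of $s$ has average charge at least $1/(2n^2)$ per point of $M$. Step to that child. If it is not in $M$, then the subtree of one of its children has the same property, and we step again. The walk ends at a point $y\in M\setminus\{s\}$.

Consider a step of length $\ell$ into a subtree of total charge $Q$. It moves $\ell$ closer to charge $Q$ and $\ell$ farther from charge $-Q$, so it lowers $F$ by $2Q\ell$. Every step has $Q\ge1/(2n^2)$. Hence $F(s)-F(y)\ge d(s,y)/n^2\ge\eta$. ∎

*Proof of Lemma 4.4.* Run the algorithm on $\sigma$ from a configuration located at $s$. At least one of the following cases holds.

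- *Case 1: it ends at $s$ with probability at most $1/(2n)$.* Take $y$ from Lemma 4.3. Since $\mathrm{cost}\ge d(s,S')$, inequality (2) gives $\Psi_{h\sigma}(y)\ge\Psi_h(s)+\eta-\theta$.

- *Case 2: with probability at least $1/(4n)$, it leaves $s$ and ends at $s$.* The expected cost is at least $2d_{\min}/(4n)\ge\eta$. Apply (2) with $y=s$.

- *Case 3: with probability at least $1/(4n)$, it never leaves $s$.* Let $q_t$ be the probability of leaving at the $t$-th task, given that it has not left earlier. Then $\prod_t(1-q_t)\ge1/(4n)$, so $\sum_tq_t\le\ln(4n)$. Apply (2) to the $t$-th task alone, with this conditional law and $y=s$. A run that leaves is refunded exactly its cost, and a run that stays pays $\eta/N$. So $\Phi(s)$ increases by at least $(1-q_t)\eta/N-\theta$. Summing over $t$ gives at least $g$. ∎

*Proof of Lemma 4.8.* Let $\sigma$ be one elementary task at the point $x$. Suppose $\lambda=1$, and take $\rho=\delta$ and $G=1-\delta$. The offline cost is $1$, as required. If the algorithm leaves with probability below $\delta$, then (2) with $y=x$ gives a gain of at least $1-\delta$.

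Suppose $\lambda=\infty$. By (1) and (2), the expected cost is finite, so the algorithm leaves with probability one. Any $G$ and $\rho$ will do. ∎

*Proof of Lemma 4.9.* Let $Y$ be $(r,\rho)$-hard with parameters $G$ and $N$. Choose integers $m$ and $R$ with $(1-\rho)^m\le\delta$ and $R\ge m/\delta$. The new parameters are $G'=(1-\delta)RG$ and $N'=RN$.

Play $R$ rounds. In each, apply Definition 4 to the law of the configuration conditioned on not having left $Y$ so far. If that event has probability zero, stop early, since the exit alternative already holds. For $r>0$, the offline cost is at most $RG/r=G'/((1-\delta)r)$.

If the exit alternative holds in at least $m$ rounds, then the probability of never leaving $Y$ is at most $(1-\rho)^m\le\delta$. Otherwise more than $R-m$ rounds gain $G$. The potential does not decrease in the other rounds, so the total gain is at least $G'$. ∎

*Proof of Lemma 4.10.* Let $G_i$ and $N_i$ be the parameters of $Y_i$. Put
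$$\bar G=\max\{G_1,G_2\},\qquad a=\operatorname{diam}Y_1+\operatorname{diam}Y_2,\qquad D_0=(\bar G+2a)/\delta .$$
Let $D=d(Y_1,Y_2)\ge D_0$ and $L=D+a$, so that $\operatorname{diam}Y\le L$. The gain $G$ for $Y$ is fixed at the end of the proof.

*The sequence.* First condition $p$ on the more likely of the two sides. We then play rounds, keeping a current law that is located on one side $Y_i$. In a round, we play the sequence that Definition 4 supplies for $Y_i$ and this law. There are three kinds of round.

- An *exit round* is one in which the run leaves $Y$ with probability at least $\delta$. It ends the construction.
- Otherwise, it is a *stay round* if with probability at least $2\delta$ the run remains in $Y$ and ends in $Y_i$. We condition on this event.
- Otherwise, it is a *switch round*. With probability greater than $1-3\delta$, the run remains in $Y$ and ends in $Y_{3-i}$. We condition on this event, and $Y_{3-i}$ becomes the current side.

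Let $m_i$ count the rounds played on $Y_i$, including an exit round, and let $m$ count the switch rounds. Define
$$\Gamma=m_1G_1+m_2G_2+(1-7\delta)\,mL .$$
We stop after an exit round or as soon as $\Gamma\ge G+L$. There are at most $R=\lceil(G+L)/\min_iG_i\rceil$ rounds, so we may take $N=R\max_iN_i$. At the end,
$$\Gamma\le G+2L+\bar G.\tag{7}$$

*A stay round raises $\Phi(Y_i)$ by at least $G_i$.* This is immediate if the gain alternative holds for $Y_i$. Otherwise the run remains in $Y_i$ throughout with probability at most $\delta$. So with probability at least $\delta$, it visits $Y_{3-i}$ and ends in $Y_i$.

Fix $y\in Y_i$. By the triangle inequality, every run has $\mathrm{cost}-d(S',y)\ge-d(S,y)\ge-a$. On the event just described, this quantity is at least $2D-a$. By (2), the gain is at least $2\delta D-a\ge G_i$.

*A switch round raises the potential of the current side by at least $G_i+(1-7\delta)L$.* Fix $y\in Y_{3-i}$. Every run has $\mathrm{cost}-d(S',y)\ge-d(S,y)\ge-(D+a)$. If the run ends in $Y_{3-i}$, this quantity is at least $D-a$. By (2), the new value of $\Phi(Y_{3-i})$ exceeds the old value of $\Phi(Y_i)$ by at least
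$$(1-3\delta)(D-a)-3\delta(D+a)=(1-6\delta)D-a\ \ge\ G_i+(1-7\delta)L.$$
The last step uses $\delta D\ge\bar G+2a$.

*Gain or Exit.* If there is no exit round, the potential of the current side rises by at least $\Gamma\ge G+L$ in total. Since $\Phi$ is $1$-Lipschitz, $\Phi(Y)$ rises by at least $G$.

Suppose there is an exit round. The initial conditioning has probability at least $1/2$. Each later conditioning, and the exit itself, has conditional probability at least $\delta$. So the run from the original $p$ leaves $Y$ with probability at least $\rho=\delta^R/2$.

*Offline Cost.* Let $O$ be the least cost of serving the whole sequence inside $Y$ from a given start. Tasks at one side cost nothing on the other.

One solution always waits on the side that is not being attacked. This gives $O\le L+mL$. For each $i$ with $r_i>0$, another solution moves to $Y_i$ and remains there. This gives $O\le L+m_iG_i/r_i$. Adding these bounds with weights $1-7\delta$, $r_1$ and $r_2$ yields
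$$r'(O-L)\le\Gamma,\qquad\text{where }r'=r_1+r_2+1-7\delta .$$
By (7), $O\le L+(G+2L+\bar G)/r'$. This is at most $G/(r'-\delta)$ once $G$ is large enough in terms of $L$, $\bar G$, $r'$ and $\delta$. We fix such a $G$. ∎

## D Proofs for Section 5

*Proof of Theorem 5.1.* Scale all distances to one. Let $K_h$ be the set of points at which an optimal offline solution for $h$ can end. Initially it is $\{s_0\}$. A request to $x$ acts as follows. If $K_h\ne\{x\}$, then $K_{hx}=K_h\setminus\{x\}$ and $\mathrm{OPT}$ is unchanged. If $K_h=\{x\}$, then $K_{hx}=M\setminus\{x\}$ and $\mathrm{OPT}$ rises by one. Define
$$V_h=H_{|K_h|}-1-H_k\cdot\mathrm{OPT}(h).$$
Then $V_h-V_{hx}$ equals $1/|K_h|$ if $x\in K_h$, and equals $0$ otherwise.

The algorithm stays in place unless its location is requested. In that case it moves to a uniform point of the updated set. If it is uniform on $K_h$, then after $\sigma$ it is uniform on $K_{h\sigma}$ and has paid $V_h-V_{h\sigma}$ in expectation. Since $V_{h\sigma}\ge-H_k\cdot\mathrm{OPT}(h\sigma)$, its loss from this distribution is at most $V_h$. The initial value of $V$ is zero, which gives the cost bound.

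Conversely, every algorithm has loss at least $V_h$ after $h$, from any distribution. To see this, assume its loss is finite and fix $\xi>0$. Repeatedly request all the points outside $K_h$. This changes neither $K_h$ nor $\mathrm{OPT}$, and each sweep costs at least the probability of being outside $K_h$ when it begins. So at some time this probability is at most $\xi$. If $|K_h|\ge2$, request the most likely point of $K_h$, which costs at least $(1-\xi)/|K_h|$. Repeating until one point remains costs at least $(1-\xi)(H_{|K_h|}-1)$ and leaves $\mathrm{OPT}$ unchanged. Now let $\xi\to0$.

It remains to compare the two bounds in each subgame. Suppose the algorithm is at $s$, and the last request $x$ of $h$ has just arrived.

If $s=x$, every algorithm pays one and then has loss at least $V_h$. Ours has total loss at most $1+V_h$, so it is optimal.

If $s\ne x$, the adversary can request $s$ next, so every algorithm has loss at least $1+V_{hs}$. Ours pays nothing until $s$ is requested. Let $\sigma$ be a sequence that avoids $s$. On $\sigma$ itself, our loss is $-H_k\cdot\mathrm{OPT}(h\sigma)\le V_h\le1+V_{hs}$. On continuations that begin with $\sigma s$, it is at most $1+V_{h\sigma s}$. So it suffices to show that $V_{h\sigma s}\le V_{hs}$.

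If $s\notin K_h$, then $V_{h\sigma s}\le V_h=V_{hs}$. If $s\in K_h$, then $s\in K_{h\sigma}\subseteq K_h$, and
$$V_{h\sigma s}=V_{h\sigma}-\frac1{|K_{h\sigma}|}\le V_h-\frac1{|K_h|}=V_{hs}.$$
The algorithm is therefore optimal in every subgame. ∎
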